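# A short proof of the concentration function formula for the Hellinger distance between Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruggeri (2010) expressed the largest Hellinger distance between the set probabilities of two Dirichlet processes through the concentration function of their parameters. We give a short proof in which the only analytic fact needed is the log-convexity of the gamma function. It yields the formula as an upper bound for arbitrary parameters, and as an equality when the reference parameter is nonatomic, whatever the total masses. A further elementary lemma gives equality when the total masses agree, whatever the atoms. If atoms and unequal masses occur together, the equality can fail.

**Keywords:** Concentration function · Dirichlet process · Hellinger distance · Log-convexity.

**Mathematics Subject Classification:** Primary 62F15 · Secondary 62F35, 33B15.

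## 1. Introduction

A robust Bayesian analysis asks how much the conclusions depend on an imprecisely specified prior; see Berger (1994). For the Dirichlet process of Ferguson (1973), Ruggeri (2010) proposed to compare two priors $P$ and $Q$ by the supremum, over measurable sets $A$, of the Hellinger distance between the laws of $P(A)$ and $Q(A)$. His main result, Theorem 3.2 of that paper, reduces this supremum to an optimisation in one real variable, along the concentration function (Cifarelli and Regazzini, 1987) of the parameters $\eta_1$ and $\eta_2$.

The original proof, which is the only one we know of, fixes $\eta_1(A)$ and differentiates the Hellinger affinity in $\eta_2(A)$. The sign of the derivative is studied on three ranges. Two of them are handled by an integral representation of the digamma function, and the third by a trigamma inequality whose verification is omitted.

We keep from that proof the plan of moving along a segment to its endpoints, and the use of complements, but we fix the *sum* $\eta_1(A)+\eta_2(A)$. The numerator of the affinity is then constant and its denominator is log-convex, so the minimum is at an endpoint. No derivative is computed, and the total masses need not be ordered.

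The theorem was printed without hypotheses on atoms or total masses, and in that generality it is false. Its proof assumes that every value of the concentration function is attained by a set, as happens when $\eta_1$ is nonatomic. After the necessary definitions (Section 2), we give the new proof for that setting, together with a counterexample to the unrestricted statement (Section 3.1). We then prove the formula for arbitrary parameters of equal total mass, a case which the original argument does not settle when there are atoms (Section 3.2). Related ideas in the literature are discussed in Section 4.

## 2. Definitions

Throughout, $\eta_1$ and $\eta_2$ are finite, nonnull, countably additive measures on $(\mathcal X,\mathcal A)$, with total masses $\beta_1$ and $\beta_2$. We write $\eta(A)=(\eta_1(A),\eta_2(A))$, which is a point of the rectangle $R=[0,\beta_1]\times[0,\beta_2]$.

**Definition 2.1** A Dirichlet process with parameter $\eta_1$ is a random probability measure $P$ such that $(P(B_1),\dots,P(B_k))$ has the Dirichlet law with parameters $(\eta_1(B_1),\dots,\eta_1(B_k))$, for each finite measurable partition $B_1,\dots,B_k$ of $\mathcal X$.

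In particular, $P(A)$ has the law $\mathrm{Beta}(\eta_1(A),\beta_1-\eta_1(A))$. As usual, $\mathrm{Beta}(0,\beta)$ and $\mathrm{Beta}(\beta,0)$ are the point masses at $0$ and $1$.

By the Lebesgue decomposition, there are an $\eta_1$-null set $N$ and a finite density $h\ge0$ such that $d\eta_2=h\,d\eta_1$ on $N^C$. Put $h=\infty$ on $N$. For $0<x<\beta_1$, let

$$c_x=\inf\{y:\eta_1(h\le y)\ge x\},\qquad L_x^-=\{h<c_x\},\qquad L_x=\{h\le c_x\},$$

so that $\eta_1(L_x^-)\le x\le\eta_1(L_x)$. At the endpoints, put $L_0^-=L_0=\emptyset$ and $L_{\beta_1}^-=L_{\beta_1}=N^C$.

**Definition 2.2** The concentration function (c.f.) of $\eta_2$ with respect to (w.r.t.) $\eta_1$ is given by $\varphi(0)=0$, $\varphi(\beta_1)=\eta_2(N^C)$ and

$$\varphi(x)=\eta_2(L_x^-)+c_x\{x-\eta_1(L_x^-)\},\qquad 0<x<\beta_1.$$

The following properties are standard (Cifarelli and Regazzini, 1987), and (ii) is a form of the Neyman–Pearson lemma. Ruggeri (2010) quotes the corresponding facts; we include a proof for completeness.

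**Lemma 2.3** The c.f. has the following properties.

(i) It is continuous and nondecreasing on $[0,\beta_1]$.

(ii) For every $A\in\mathcal A$, $\varphi(\eta_1(A))\le\eta_2(A)$.

(iii) Each point $(x,\varphi(x))$ lies on the segment joining $\eta(L_x^-)$ and $\eta(L_x)$. If $\eta_1$ is nonatomic, it equals $\eta(A)$ for some $A\in\mathcal A$.

**Proof** The quantile function $t\mapsto c_t$ has the same distribution under Lebesgue measure on $(0,\beta_1)$ as $h$ has under $\eta_1$. Definition 2.2 therefore reads $\varphi(x)=\int_0^x c_t\,dt$ on $[0,\beta_1]$, which gives (i).

Parts (ii) and (iii) are immediate at the abscissae $0$ and $\beta_1$, so let $0<x<\beta_1$. The signed measure $\eta_2-c_x\eta_1$ is nonpositive on subsets of $L_x^-$ and nonnegative on subsets of its complement. Hence, if $\eta_1(A)=x$,

$$\eta_2(A)-c_xx\ \ge\ \eta_2(L_x^-)-c_x\eta_1(L_x^-)=\varphi(x)-c_xx,$$

which is (ii). On $L_x\setminus L_x^-$ we have $\eta_2=c_x\eta_1$, which gives the first claim in (iii). A finite nonatomic measure takes every value between zero and its total mass (Sierpiński, 1922). For nonatomic $\eta_1$ we may thus choose $L_x^-\subseteq A\subseteq L_x$ with $\eta_1(A)=x$, and then $\eta_2(A)=\varphi(x)$. ■

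## 3. Distance Between Dirichlet Processes

Let $P$ and $Q$ be Dirichlet processes with parameters $\eta_1$ and $\eta_2$, and let $\varphi$ be the c.f. of $\eta_2$ w.r.t. $\eta_1$.

**Definition 3.1** (Ruggeri, 2010) The distance between $P$ and $Q$ is

$$d_{\rm H}(P,Q)=\sup_{A\in\mathcal A}\left\{\int(\sqrt{p_A}-\sqrt{q_A})^2\,d\mu_A\right\}^{1/2},$$

where $p_A$ and $q_A$ are densities of $P(A)$ and $Q(A)$ w.r.t. a common dominating measure $\mu_A$.

For $(x,y)\in R$, let $Y(x,y)\in[0,1]$ be the affinity $\int\sqrt{pq}\,d\mu$ between $\mathrm{Beta}(x,\beta_1-x)$ and $\mathrm{Beta}(y,\beta_2-y)$. Expanding the square gives

$$d_{\rm H}(P,Q)=\sqrt2\left(1-\inf_{A\in\mathcal A}Y(\eta(A))\right)^{1/2}.\tag{1}$$

In the interior of $R$, the Beta integral gives

$$Y(x,y)=K\,\frac{\Gamma\!\left(\frac{x+y}2\right)\Gamma\!\left(\frac{\beta_1+\beta_2-(x+y)}2\right)}{\sqrt{\Gamma(x)\Gamma(\beta_1-x)\Gamma(y)\Gamma(\beta_2-y)}},\qquad K=\frac{\sqrt{\Gamma(\beta_1)\Gamma(\beta_2)}}{\Gamma\!\left(\frac{\beta_1+\beta_2}2\right)}.\tag{2}$$

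At $(0,0)$ and $(\beta_1,\beta_2)$ the two laws coincide, so $Y=1$. On the rest of the boundary they are mutually singular, so $Y=0$. Consequently, on all of $R$,

$$Y(x,y)=Y(\beta_1-x,\beta_2-y).\tag{3}$$

### 3.1 Arbitrary total masses

We use the classical fact that $\log\Gamma$ is convex on $(0,\infty)$, which is Hölder's inequality applied to Euler's integral.

**Theorem 3.2** For any parameters $\eta_1$ and $\eta_2$,

$$d_{\rm H}(P,Q)\le\sqrt2\left(1-\inf_{0\le x\le\beta_1}Y(x,\varphi(x))\right)^{1/2},\tag{4}$$

with equality if $\eta_1$ is nonatomic.

**Proof** Let $m$ be the infimum in (4). Fix $A\in\mathcal A$, and put $(a,b)=\eta(A)$ and $s=a+b$. By (1), we have to show that $Y(a,b)\ge m$. We may assume that $0<s<\beta_1+\beta_2$, since otherwise $Y(a,b)=1$. We may also assume that $m>0$, and then $Y(\beta_1,\varphi(\beta_1))>0$ forces $\varphi(\beta_1)=\beta_2$.

The function $x+\varphi(x)$ now increases strictly and continuously from $0$ to $\beta_1+\beta_2$. Choose $u$ and $v$ with

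$$u+\varphi(u)=s,\qquad v+\varphi(v)=\beta_1+\beta_2-s.$$

Lemma 2.3(ii) gives $a+\varphi(a)\le s$, so $a\le u$. Applied to $A^C$, it gives $\beta_1-a\le v$ in the same way. Thus $(a,b)$ lies on the segment of the line $x+y=s$ with endpoints

$$(u,\varphi(u))\qquad\text{and}\qquad(\beta_1-v,\ \beta_2-\varphi(v)).$$

By (3), $Y\ge m>0$ at both endpoints. In particular, the segment is interior to $R$. Along it, the numerator in (2) is constant and the denominator is log-convex. So $\log Y$ is concave on the segment, and $Y(a,b)\ge m$.

If $\eta_1$ is nonatomic, every point $(x,\varphi(x))$ is of the form $\eta(A)$ by Lemma 2.3(iii), and (1) gives the reverse inequality. ■

The proof gives equality whenever all points of the graph of $\varphi$ are attained by sets, which is the assumption implicit in the original argument. Some hypothesis is necessary, as the next example shows.

**Example 3.3** Take any $\beta_1\ne\beta_2$ and let $\eta_i=\beta_i\delta_0$ on the real line. Then $P=Q=\delta_0$ almost surely, so $d_{\rm H}(P,Q)=0$. The c.f. is $\varphi(x)=\beta_2x/\beta_1$. Since $\mathrm{Beta}(\beta_1/2,\beta_1/2)$ and $\mathrm{Beta}(\beta_2/2,\beta_2/2)$ are different laws, $Y(\beta_1/2,\varphi(\beta_1/2))<1$. The right-hand side of (4) is therefore positive.

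### 3.2 Equal total masses

When $\eta_1$ has atoms, as it does after any observation, the graph of $\varphi$ may contain segments whose inner points correspond to no set. For equal masses, such points cannot lower the infimum.

**Lemma 3.4** Let $\beta_1=\beta_2=\beta$. If $z$ lies on the segment joining $z_0,z_1\in R$, then $Y(z)\ge\min\{Y(z_0),Y(z_1)\}$.

**Proof** Put $r(x,y)=|x-y|/2$, and let $\ell$ run through the affine functions

$$k+\frac{x+y}2\qquad\text{and}\qquad k+\beta-\frac{x+y}2,\qquad k=0,1,2,\dots$$

Each satisfies $\ell\ge r\ge0$ on $R$. Euler's formula $\Gamma(t)=\lim_n n!\,n^t/\{t(t+1)\cdots(t+n)\}$ (see Artin, 1964) gives

$$\frac{\Gamma(t)^2}{\Gamma(t-r)\Gamma(t+r)}=\prod_{k\ge0}\left(1-\frac{r^2}{(t+k)^2}\right),\qquad t>r\ge0.$$

Since $K=1$ in (2), it follows that, wherever $r>0$,

$$Y^2=\prod_\ell g(\ell/r),\qquad g(t)=1-t^{-2}.\tag{5}$$

This includes the boundary points with $r>0$, where both sides vanish. Wherever $r=0$ we have $Y=1$, so we may assume that $r(z)>0$.

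Write $z=\lambda_0z_0+\lambda_1z_1$ with $\lambda_0+\lambda_1=1$, where we may take $\lambda_0,\lambda_1>0$. Let $\bar r=\lambda_0r(z_0)+\lambda_1r(z_1)$, so that $\bar r\ge r(z)$. Below, $i$ runs over the indices with $r(z_i)>0$. The weights $w_i=\lambda_ir(z_i)/\bar r$ sum to one, and

$$\frac{\ell(z)}{r(z)}\ \ge\ \frac{\ell(z)}{\bar r}\ \ge\ \sum_i w_i\,\frac{\ell(z_i)}{r(z_i)}.$$

On $[1,\infty)$, the function $g$ is nonnegative, increasing and concave. Using also the inequality between arithmetic and geometric means, we get

$$g\!\left(\frac{\ell(z)}{r(z)}\right)\ \ge\ \sum_i w_i\,g\!\left(\frac{\ell(z_i)}{r(z_i)}\right)\ \ge\ \prod_i g\!\left(\frac{\ell(z_i)}{r(z_i)}\right)^{w_i}.$$

Multiplying over $\ell$ and applying (5) gives $Y(z)\ge\prod_iY(z_i)^{w_i}\ge\min\{Y(z_0),Y(z_1)\}$. ■

**Theorem 3.5** If $\beta_1=\beta_2$, then equality holds in (4), whether or not the parameters have atoms.

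**Proof** By Lemmas 2.3(iii) and 3.4, for every $x\in[0,\beta_1]$,

$$Y(x,\varphi(x))\ \ge\ \min\{Y(\eta(L_x^-)),\,Y(\eta(L_x))\}\ \ge\ \inf_{A\in\mathcal A}Y(\eta(A)).$$

By (1), this gives the reverse of (4). ■

## 4. Discussion

The formula of Ruggeri (2010) holds if $\eta_1$ is nonatomic or if $\beta_1=\beta_2$. It is always an upper bound, and for every pair of unequal masses there are atomic parameters for which the bound is strict. For equal masses, the last proof also shows that the supremum in Definition 3.1 can be restricted to the likelihood ratio sets $L_x^-$ and $L_x$.

The tools used here are familiar, and our contribution is their application to this problem. In an exponential family, minus the logarithm of the affinity is a Jensen difference of the log-normaliser; see Nielsen and Boltz (2011). Its one concave term depends only on the sum of the natural parameters, which explains the choice of direction in Theorem 3.2. Varying two arguments with their sum fixed is the basic device of Schur convexity (Marshall and Olkin, 1979).

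In Lemma 3.4, the gamma quotient is the reciprocal of the ratio named after Gurland (1956), and its product expansion is classical; see Chamberland and Straub (2013). The weights $w_i$ come from the usual treatment of the perspective of a convex function (Boyd and Vandenberghe, 2004). Finally, convexity and quasi-concavity are known routes to the optimality of likelihood ratio sets in quantisation problems (Tsitsiklis, 1993; Nguyen et al., 2008), and Theorem 3.5 follows the same pattern.
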